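\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\textsc{Proof:}}{\mbox{ } \hfill $\Box$ \vspace{2mm}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ls}{\lambda^S}
\newcommand{\lo}{\lambda^O}
\newcommand{\one}{\mathbf{1}}
\newcommand{\price}{\mathrm{price}}
\newcommand{\risk}{\mathrm{risk}}

\title{\sc Deferred Life Annuities and Lifetime Ruin:\\
A Short Proof of the Duality Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Bayraktar and Young: if a certain
gradient inequality holds, then the minimum probability of lifetime ruin of an
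investor who may buy deferred annuities is the Legendre transform of the value
of an optimal stopping problem. The proof uses no partial differential equation
and no free boundary. It yields an unconditional two-sided estimate, of which
the theorem is the case of zero error. We also show that the gradient
inequality fails in their model, and that buying the annuity is strictly better
than waiting when wealth is just below the safe level.
\end{abstract}

\section{Introduction}

This paper concerns an individual who consumes at a constant rate, trades in a
Black--Scholes market, and may buy life annuities whose payments start at a
fixed date $T$. She wants to minimize her \emph{probability of lifetime ruin},
the probability that she runs out of money while alive.

\citet{young04} solved this problem without annuities. \citet{mmy} added
immediate annuities and found that none are bought until all consumption can be
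covered. \citet{by07} treated deferred annuities. Their main result
(Theorem~4.1 there) says that, if a gradient inequality holds, then the minimum
probability of ruin $\psi$ equals the Legendre transform $\Psi$ of the value of
an optimal stopping problem. They test the inequality numerically.\footnote{All
references to that work are to the arXiv text. We have not consulted the later
journal version.} Their proof needs a classical solution, with smooth fit, of a
parabolic problem with two free boundaries, for which they refer to the
arguments used for the American put. They transform this solution into a
solution of a nonlinear equation, identify the latter with the value of a
particular purchasing rule, and apply a verification lemma for singular
controls. \citet{by11} also go through regularity theory to prove a related
duality for random consumption.

We dispense with all of these steps. One inequality between $\psi$ and $\Psi$
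comes from the budget constraint, once a gradual purchase is written as an
average of all-at-once purchases. The other comes from hedging and a separating
line in the plane. With no hypothesis, we obtain
\[
\Psi-\delta\le\psi\le\Psi ,
\]
in which $\delta$ measures the failure of the integrated gradient inequality.
The theorem of Bayraktar and Young is the case $\delta=0$. The unconditional
form matters, because we show separately that $\delta>0$ whenever there is
income left to buy and time left to buy it. Thus, their theorem is a correct
implication, but its hypothesis is not met in their model. The proof of the
estimate makes no use of this fact.

The tools are classical. Budget constraints and hedging make up the martingale
method of \citet{kls} and \citet{ch}, which \citet{fl} applied to probabilities
of success. The closest work in method is that of \citet{kw}, who reduce
utility maximization with discretionary stopping to pure stopping problems.
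Describing an increasing control by the times at which it crosses each level is
a standard device in singular control; see \citet{bk}. Using a short initial
piece of the Brownian path as a coin is folklore.

Section 2 describes the market. Section 3 adds deferred annuities and records
the budget constraint. Section 4 introduces the stopping problem and proves the
theorem. Section 5 examines the hypothesis, and Section 6 concludes.

\section{Lifetime Ruin without Annuities}

We first fix the market and recall the solution that applies after time $T$.

A riskless asset earns interest at the rate $r>0$, and the price of a risky
asset follows $dS_s=\mu S_s\,ds+\sigma S_s\,dB_s$, with $\mu>r$ and $\sigma>0$.
Here $B$ is a Brownian motion with respect to a filtration
$\mathbb F=\{\mathcal F_s\}$ that satisfies the usual conditions. Set
$\theta=(\mu-r)/\sigma$ and $m=\theta^2/2$. The time of death $\tau_d$ is
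independent of $\mathbb F$ and has constant hazard rate $\ls>0$. The amount
$\pi_s$ held in the risky asset is progressively measurable and almost surely
locally square integrable.

\citet{young04} proved that, with wealth $w\ge0$, net consumption rate $k>0$,
and no annuities, the minimum probability of lifetime ruin is
\begin{equation}\label{phi}
\phi(w;k)=\Big[\Big(1-\frac{rw}{k}\Big)^{+}\Big]^{d},\qquad
d=\frac{r+\ls+m+\sqrt{(r+\ls+m)^2-4r\ls}}{2r}>1,
\end{equation}
and that a feedback strategy attains it. Following the convention of
\citet{by07}, we set $\phi(w;0)=0$ for all $w\ge0$.

\section{Deferred Life Annuities}

We now state the problem of \citet{by07} and derive its budget constraint.

\subsection{Probability of lifetime ruin}

At time $s<T$, one unit of life annuity income starting at $T$ costs
\[
\bar a(s)=e^{-\rho(T-s)}/\rho,\qquad \rho=r+\lo,
\]
in which $\lo>0$ is the hazard rate used for pricing. The individual consumes
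at the rate $c>0$. She starts at time $t\le T$ with wealth $W_{t-}=w\ge0$ and
deferred income $A_{t-}=A\in[0,c]$. Her deferred income $A_s\in[A,c]$ is
adapted, right-continuous, and non-decreasing, with $A_T=A_{T-}$. A purchase
cannot exceed her current wealth, which follows
\begin{equation}\label{wealth}
dW_s=[rW_s+(\mu-r)\pi_s-c]\,ds+\sigma\pi_s\,dB_s-\bar a(s)\,dA_s,
\qquad t\le s\le T.
\end{equation}
After $T$, she consumes at the net rate $c-A_T$ and buys no annuities.

Let $\tau_0$ be the time at which wealth first reaches $0$. Lifetime ruin is
the event $\{\tau_0<\tau_d\}$, except that an individual with $\tau_0\ge T$ and
$A_T=c$ is never ruined. Write $\psi(w,A,t)$ for the infimum of its probability
over all strategies. She survives to time $s$ with probability
$D_s=e^{-\ls(s-t)}$, independently of the market. Therefore, by conditioning at
time $\tau=\tau_0\wedge T$ and using \eqref{phi},
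\begin{equation}\label{psi}
\psi(w,A,t)=\inf\E[D_\tau R],\qquad
R=\one_{\{\tau<T\}}+\phi(W_T;c-A_T)\one_{\{\tau=T\}}.
\end{equation}

The \emph{safe level} is
\[
\bar w(A,s)=c\,\frac{1-e^{-r(T-s)}}{r}+(c-A)\bar a(s).
\]
With this much wealth at a time $s<T$, she avoids ruin by buying the missing
income $c-A$ and holding the rest in the riskless asset. The \emph{waiting
rule} makes this purchase as soon as wealth is at or above the safe level, and
makes no other purchase. Let $\psi^*$ be the infimum, over $\pi$, of the
probability of ruin under this rule. Clearly $\psi\le\psi^*$.

\subsection{Budget lemma}

Let $Z_s=\exp\big(-(r+m)(s-t)-\theta(B_s-B_t)\big)$ be the state-price density.

\begin{lemma}\label{budget}
For every strategy and every stopping time $\tau$ with
$t\le\tau\le\tau_0\wedge T$,
\[
\E\Big[Z_\tau W_\tau+\int_t^\tau cZ_s\,ds
+\int_{[t,\tau]}\bar a(s)Z_s\,dA_s\Big]\le w .
\]
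\end{lemma}

\begin{proof}
By \eqref{wealth} and the product rule,
\begin{equation}\label{ito}
Z_sW_s+\int_t^s cZ_v\,dv+\int_{[t,s]}\bar a(v)Z_v\,dA_v
=w+\int_t^sZ_v(\sigma\pi_v-\theta W_v)\,dB_v .
\end{equation}
Stopped at $\tau$, this is a non-negative local martingale, hence a
supermartingale.
\end{proof}

\section{Representation of $\psi$ as a Legendre Transform}

In this section, we define the stopping problem and compare its Legendre
transform with $\psi$.

\subsection{The optimal stopping problem}

Under the waiting rule, an individual with wealth $x$ at time $s$ can keep her
probability of ruin at or below
\[
f(x,A,s)=
\begin{cases}
\one_{\{x<\bar w(A,s)\}}, & s<T,\\
\phi(x;c-A), & s=T.
\end{cases}
\]
The penalty for stopping is the concave conjugate of $f$. For $y\ge0$, it is
\begin{equation}\label{p}
p(y,A,s)=\min_{x\ge0}\,[f(x,A,s)+xy]=
\begin{cases}
\min(1,\bar w(A,s)y), & s<T,\\
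G((c-A)y), & s=T,
\end{cases}
\end{equation}
in which
\begin{equation}\label{G}
G(z)=\frac zr-(d-1)\Big(\frac z{rd}\Big)^{d/(d-1)}\ \text{ for } z\le rd,
\qquad G(z)=1\ \text{ for } z\ge rd .
\end{equation}
Note that $G$ is concave with $G(0)=0$. A bounded measurable minimizer in
\eqref{p} is $x=\bar w\one_{\{\bar wy\le1\}}$ for $s<T$, and
$x=(c-A)G'((c-A)y)$ for $s=T$.

Let $\mathbb G=\{\mathcal G_s\}$ be the augmented filtration of
$\{B_s-B_t\}_{s\ge t}$. Put $Y_s=yZ_s/D_s$, so that
$dY_s=(\ls-r)Y_s\,ds-\theta Y_s\,dB_s$, and define
\begin{align}
\hat\psi(y,A,t)&=\inf_\tau\,
\E\Big[\int_t^\tau cD_sY_s\,ds+D_\tau\,p(Y_\tau,A,\tau)\Big],\label{stop}\\
\Psi(w,A,t)&=\sup_{y\ge0}\,[\hat\psi(y,A,t)-wy],\label{leg}
\end{align}
in which $\tau$ ranges over the $\mathbb G$-stopping times with values in
$[t,T]$. Both functions take values in $[0,1]$. As a function of $y$,
$\hat\psi$ is concave and non-decreasing, and it vanishes at $0$.

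\begin{remark}\label{printed}
This is the stopping problem of \citet{by07}, with their $\hat B$ equal to
$-B$. They print the first formula in \eqref{G} for all $z\ge0$. Beyond $rd$,
that formula corresponds to negative wealth and tends to $-\infty$, whereas
their proof has $\hat\psi=1$ for large $y$. We therefore take \eqref{G} as the
intended penalty. Remark~\ref{literal} covers the formula as printed.
\end{remark}

From the theory of optimal stopping we need only Bellman's principle
(\citealp[Chapter~3]{shiryaev}; \citealp{elm}). For a bounded Borel penalty
that is right-continuous along the paths of $(Y_s,s)$, as $p$ is, it states
that
\begin{equation}\label{M}
M^A_s=\int_t^s cD_vY_v\,dv+D_s\,\hat\psi(Y_s,A,s),\qquad t\le s\le T,
\end{equation}
is a right-continuous submartingale for each fixed $A$. Because $Y$ is Markov
with respect to $\mathbb F$, this holds in $\mathbb F$ as well as in
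$\mathbb G$. In particular, the value \eqref{stop} is the same for either
filtration.

\subsection{Relation between $\Psi$ and the minimum probability of ruin}

Set $\delta(A,T)=0$ and, for $t<T$,
\begin{equation}\label{delta}
\delta(A,t)=\sup_{y>0,\ t\le s<T}
\big[\hat\psi(y,A,s)-\hat\psi(y,c,s)-(c-A)\bar a(s)y\big]^+ .
\end{equation}
The second assertion below is Theorem 4.1 of \citet{by07}.

\begin{thm}\label{main}
For all $w\ge0$, $A\in[0,c]$, and $t\in[0,T]$,
\begin{equation}\label{two}
\Psi(w,A,t)-\delta(A,t)\le\psi(w,A,t)\le\psi^*(w,A,t)\le\Psi(w,A,t).
\end{equation}
In particular, suppose that for all $A\in[0,c]$ and $s\in[t,T)$, either
\begin{equation}\label{H1}
\bar a(s)\Psi_w(w,A,s)-\Psi_A(w,A,s)\le0\quad\text{for all } w\ge0,
\end{equation}
or, for all such $A$ and $s$,
\begin{equation}\label{H2}
\hat\psi_A(y,A,s)\ge-y\,\bar a(s)\quad\text{for all } y\ge0 .
\end{equation}
Then $\psi(w,A,t)=\psi^*(w,A,t)=\Psi(w,A,t)$ for all $w\ge0$ and $A\in[0,c]$.
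\end{thm}

\begin{proof}
If $t=T$, all three functions equal $\phi(w;c-A)$, because $\phi$ is
continuous, convex, and non-increasing in $w$. Let $t<T$.

\medskip\noindent\emph{Step 1: The lower bound.}
Fix $y>0$ and a strategy, and take $\tau$ and $R$ as in \eqref{psi}. Write
$A_s=A+(c-A)\alpha_s$, so that $\alpha_s\in[0,1]$ is the fraction of the
missing income bought by time $s$. (If $A=c$, take $\alpha=0$.) Then
\begin{equation}\label{point}
R+Y_\tau W_\tau\ge(1-\alpha_\tau)\,\hat\psi(Y_\tau,A,\tau)
+\alpha_\tau\,\hat\psi(Y_\tau,c,\tau).
\end{equation}
Indeed, if $\tau<T$, then $R=1\ge\hat\psi$. If $\tau=T$, put $z=(c-A)Y_T$. By
\eqref{p}, the left side is at least
$G((1-\alpha_T)z)\ge(1-\alpha_T)G(z)$, which is the right side.

For $\ell\in(0,1)$, define the stopping time
$\eta_\ell=\inf\{s\in[t,T):\alpha_s>\ell\}$, with $\inf\emptyset=\infty$. The
set $\{\ell:\eta_\ell\le s\}$ has length $\alpha_s$. Let
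$C_s=(c-A)\bar a(s)D_sY_s$. Lemma~\ref{budget} multiplied by $y$, together with
\eqref{point}, gives
\begin{align*}
\E[D_\tau R]+wy
&\ge\E\Big[(1-\alpha_\tau)M^A_\tau+\alpha_\tau M^c_\tau
+\int_{[t,\tau]}C_s\,d\alpha_s\Big]\\
&=\int_0^1\E\Big[M^A_\tau\one_{\{\eta_\ell>\tau\}}
+(M^c_\tau+C_{\eta_\ell})\one_{\{\eta_\ell\le\tau\}}\Big]\,d\ell .
\end{align*}
By optional sampling, replacing $M^c_\tau$ with $M^c_{\eta_\ell}$ does not
increase the last expectation. By \eqref{delta}, we have
$M^c_s+C_s\ge M^A_s-\delta(A,t)$ for $s<T$. Hence that expectation is at least
\[
\E[M^A_{\eta_\ell\wedge\tau}]-\delta(A,t)\ge\hat\psi(y,A,t)-\delta(A,t).
\]
Thus $\psi(w,A,t)\ge\hat\psi(y,A,t)-wy-\delta(A,t)$, which is also true for
$y=0$. Take the supremum over $y$.

\medskip\noindent\emph{Step 2: The upper bound.}
We suppress $A$ and $t$ in $\psi^*$, $\hat\psi$, and $\Psi$. A \emph{plan}
consists of a $\mathbb G$-stopping time $\tau$ with values in $[t+h,T]$ for
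some $h>0$, and a bounded $\mathcal G_\tau$-measurable target $\xi\ge0$. Set
\[
\price=\E\Big[\int_t^\tau cZ_s\,ds+Z_\tau\xi\Big],\qquad
\risk=\E[D_\tau f(\xi,A,\tau)].
\]
Given any $\tau$ in \eqref{stop}, replace it with $\tau\vee(t+h)$, and let
$\xi$ be the minimizer in \eqref{p} at that time. Dominated convergence as
$h\downarrow0$ shows that
\begin{equation}\label{lagr}
\inf_{\text{plans}}\,(\risk+y\cdot\price)\le\hat\psi(y),\qquad y\ge0 .
\end{equation}

Every plan can be hedged. Represent the martingale
$N_s=\E[\int_t^\tau cZ_v\,dv+Z_\tau\xi\mid\mathcal G_s]$ as
$\price+\int_t^sH_v\,dB_v$, and put $X_s=(N_s-\int_t^scZ_v\,dv)/Z_s$ for
$s\le\tau$. Then $X\ge0$ and $X_\tau=\xi$. By \eqref{ito}, $X$ is the wealth
produced by $\pi=(H/Z+\theta X)/\sigma$ with no purchases. From initial wealth
$w>\price$, the same $\pi$ keeps wealth strictly above $X$. So, under the
waiting rule, the individual either reaches safety or arrives at $\tau$
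unruined with more than $\xi$. Since $f$ is non-increasing in $x$,
\begin{equation}\label{hedge}
\psi^*(w)\le\risk\quad\text{whenever } w>\price .
\end{equation}

Let $K\subset\R^2$ be the closure of the set of pairs $(a,b)$ with $a\ge\price$
and $b\ge\risk$ for some plan. We claim that $K$ is convex. Given two plans and
a small $h>0$, follow the first on $\Gamma_h=\{B_{t+h}>B_t\}$ and the second on
its complement. This is again a plan. For every integrable $V$, we have
$\E[V\mid\mathcal G_{t+h}]\to\E V$ in $L^1$ as $h\downarrow0$, and so
$\E[V\one_{\Gamma_h}]\to\frac12\E V$. Therefore, the price and risk of the new
plan tend to the averages of those of the given plans. The closed set $K$
contains midpoints, which proves the claim.

Next, $(x,\Psi(x))\in K$ for every $x\ge0$. Otherwise, a separating line gives
$y$ and $z$ with
\[
yx+z\Psi(x)<\inf_{(a,b)\in K}(ya+zb).
\]
Here $y,z\ge0$, because $K$ is stable under increasing either coordinate. Also
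$z\ne0$, because the plans $(t+h,0)$ have prices tending to $0$. After scaling
to $z=1$, \eqref{lagr} gives $\Psi(x)<\hat\psi(y)-xy$, contrary to \eqref{leg}.

By \eqref{hedge}, it follows that $\psi^*(w)\le\Psi(x)$ for $0\le x<w$. The
finite convex function $\Psi$ is continuous on $(0,\infty)$, so
$\psi^*(w)\le\Psi(w)$ for $w>0$. For $w=0$, fix $h\in(0,T-t)$. With probability
tending to $1$ as $y\to\infty$, the running penalty in \eqref{stop} exceeds $1$
by time $t+h$, and $p(Y_s,A,s)=1$ on $[t,t+h]$. Hence $\Psi(0)\ge e^{-\ls h}$
for every such $h$, and $\Psi(0)=1\ge\psi^*(0)$. This proves \eqref{two}.

\medskip\noindent\emph{Step 3: The hypothesis.}
It remains to show that, for $y>0$ and $t\le s<T$,
\begin{equation}\label{int}
\hat\psi(y,A,s)\le\hat\psi(y,c,s)+(c-A)\bar a(s)y .
\end{equation}
Under \eqref{H2}, integrate from $A$ to $c$. Inequality \eqref{H1} says that
$\Psi$ does not decrease in the direction of a purchase, so that
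$\Psi(w+(c-A)\bar a(s),A,s)\le\Psi(w,c,s)$. By \eqref{leg},
\[
\hat\psi(y,A,s)-(c-A)\bar a(s)y\le\Psi(w,c,s)+wy .
\]
When $w\ge0$ is a supergradient of $\hat\psi(\cdot,c,s)$ at $y$, the right side
equals $\hat\psi(y,c,s)$.
\end{proof}

\begin{remark}\label{wait}
In fact, $\psi^*=\Psi$ always. Under the waiting rule, let $\tau$ be the first
of $\tau_0$, $T$, and the time of purchase, and let $W_\tau$ denote wealth
before any purchase. The probability of ruin is at least
$\E[D_\tau f(W_\tau,A,\tau)]$. By \eqref{p} and Lemma~\ref{budget}, this is at
least $\E[M^A_\tau]-wy\ge\hat\psi(y,A,t)-wy$ for every $y$.
\end{remark}

\section{Purchases below the Safe Level}

This section, which is not needed for Theorem~\ref{main}, shows that the error
term $\delta$ cannot be dropped.

\begin{prop}\label{fail}
Let $A<c$ and $t<T$. Then $\psi(w,A,t)/\Psi(w,A,t)\to0$ as
$w\uparrow\bar w(A,t)$. Consequently, $\delta(A,t)>0$, both \eqref{H1} and
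\eqref{H2} fail, and the waiting rule is not optimal.
\end{prop}

\begin{proof}
Let $d\Q=e^{r(T-t)}Z_T\,d\P$ and $q(y,A,s)=\bar w(A,s)-p(y,A,s)/y$. For every
$A\in[0,c]$ and $y>0$, the formula for $\bar w$ turns \eqref{stop} into
\begin{equation}\label{Q}
\frac{\hat\psi(y,A,t)}{y}=\bar w(A,t)+\inf_\tau\E^\Q\Big[
(c-A)\bar a(t)\big(e^{\lo(\tau-t)}-1\big)
-e^{-r(\tau-t)}q(Y_\tau,A,\tau)\Big].
\end{equation}

First take $A<c$. We have $q\le\bar w\le c/r$. Since $G'(0)=1/r>1/\rho$, there
is $b>0$ such that $q(y,A,s)\le0$ for all $y\le b$ and $s\le T$. Under $\Q$,
$\log Y$ is a Brownian motion with constant drift, and $\tau$ is bounded. Hence
$\E^\Q[\log^2(Y_\tau/y)]\le L\,\E^\Q[\tau-t]$, with $L$ independent of $y$ and
$\tau$. For $y<b$, Chebyshev's inequality for $\Q(Y_\tau>b)$ bounds the
expectation in \eqref{Q} from below by
\[
\Big((c-A)\bar a(t)\lo-\frac{cL}{r\log^2(b/y)}\Big)\,\E^\Q[\tau-t].
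\]
This is non-negative for a sufficiently small $y=y_1>0$. Therefore
$\hat\psi(y_1,A,t)\ge\bar w(A,t)y_1$, and
\begin{equation}\label{lin}
\Psi(\bar w(A,t)-\varepsilon,A,t)\ge\varepsilon y_1,
\qquad 0<\varepsilon\le\bar w(A,t).
\end{equation}

Now apply \eqref{Q} with $c$ in place of $A$ and $\tau=(t+T)/2$. The first term
in the expectation vanishes, and $q=(\bar w(c,\tau)-1/Y_\tau)^+$ is positive
with positive probability. So, for every $y_2>0$,
\[
\kappa=\bar w(c,t)-\hat\psi(y_2,c,t)/y_2>0 .
\]
Let $0<\varepsilon<\kappa$. The quantity
$\hat\psi(y,c,t)-(\bar w(c,t)-\varepsilon)y$ is negative for $y\ge y_2$ by
concavity, and it is at most $\varepsilon y_2$ for $y\le y_2$. By buying all
the missing income at time $t$ and then using \eqref{two}, we obtain
\[
\psi(\bar w(A,t)-\varepsilon,A,t)\le\psi(\bar w(c,t)-\varepsilon,c,t)
\le\Psi(\bar w(c,t)-\varepsilon,c,t)\le\varepsilon y_2 .
\]
Since $y_2$ is arbitrary, comparison with \eqref{lin} gives the limit. The
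consequences follow from Theorem~\ref{main} and Remark~\ref{wait}.
\end{proof}

\begin{remark}\label{literal}
The implication of \citet{by07} also holds with the penalty as they print it
(Remark~\ref{printed}). Let $\tilde\psi$ be the corresponding value function.
At $t=T$, it has the same Legendre transform on $w\ge0$ as $\hat\psi$. For
$t<T$, it cannot satisfy the hypothesis either. Indeed, for fixed $y$ and $s$,
\[
0\le\hat\psi(y,A,s)-\tilde\psi(y,A,s)
\le(d-1)\,\E\Big[\Big(\frac{(c-A)Y_T}{rd}\Big)^{d/(d-1)}\,\Big|\,Y_s=y\Big],
\]
which vanishes at $A=c$ and is $o(c-A)$ as $A\uparrow c$. Under either form of
the hypothesis, Step~3 would give \eqref{int} for $\tilde\psi$, and hence for
$\hat\psi$ up to an error $o(c-A)$. Like $p$, the function $\hat\psi$ is
concave in $A$, so $[\hat\psi(y,A,s)-\hat\psi(y,c,s)]/(c-A)$ is at most its
limit as $A\uparrow c$. Thus \eqref{int} would hold exactly, contrary to
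Proposition~\ref{fail}.
\end{remark}

\section{Summary and Conclusions}

We proved that $\Psi-\delta\le\psi\le\Psi$ by means of the budget constraint,
Bellman's principle, martingale representation, and separation in the plane.
The theorem of \citet{by07} follows because its hypothesis integrates to
$\delta=0$.

We also found that $\Psi$ is always the value of the waiting rule, and that
this rule is beaten just below the safe level. The price of the annuity grows
at the rate $\rho>r$, so an individual who is almost sure to buy it does better
to buy it now. She can then make up her small deficit by investing the money
set aside for consumption before $T$.

\end{document}
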